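# Provable Multimodal Posterior Sampling for Piecewise Nearly Linear Imaging Problems using Score-based Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin samplers with score-based priors are known to reach small relative Fisher information on nonlinear imaging problems. This criterion can overlook a missing mode or a wrong mode weight, which are the errors that matter most when several images explain the data. We propose *resampled plug-and-play Monte Carlo (RPMC)* and prove that it samples the full posterior for a class of multimodal, nonlinear problems with Gaussian noise. We assume that the prior is, up to inverse-polynomial mass, a mixture of $K$ Lipschitz images of strongly log-concave laws. In the latent coordinates of each component, the forward model must be linear up to a relative Lipschitz error $\delta$. The components and their linearizations are unknown to the algorithm. If $\delta$ is at most a small constant times $\log^{-3/2}$ of the problem size, RPMC attains total variation error $\varepsilon$, on average over measurements drawn from the model. Its cost is polynomial in $K$, the dimensions, the signal-to-noise ratio, the smoothness constants and $1/\varepsilon$. It uses prior samples and a score network with inverse-polynomial mean-square error. It needs no warm start, and the posterior need not be log-concave even at the true image.

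## 1. Introduction

A nonlinear imaging system can produce nearly the same measurements from very different images. Uncertainty quantification then has two tasks: to find every plausible explanation of the data, and to report the probability of each. A sampler that is accurate in total variation (TV) performs both.

Sun, Wu, Chen, Feng and Bouman [1] introduced plug-and-play Monte Carlo (PMC), which combines a pre-trained score network with the gradient of a nonlinear likelihood. Its annealed version found both modes of a black-hole imaging posterior. Their theory bounds the relative Fisher information (FI) of the time-averaged law, assuming that the score is uniformly accurate. FI only measures local equilibrium, so the theory does not say whether all modes are found or whether they are weighted correctly.

A TV guarantee requires structure, because posterior sampling is cryptographically hard in general, even for linear measurements [4]. Published polynomial-time guarantees typically use a linear forward model [6–8], or a start inside a region where the posterior is log-concave [10, 11]. Perturbing the linear case appears to gain little. With $m$ measurements, a nonlinearity of relative size $\delta$ can change the log-likelihood by order $\delta\sqrt m$, so bounded-perturbation arguments need $\delta$ to be polynomially small.

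In this paper we show that an inverse-polylogarithmic $\delta$ suffices, and that the linear approximation may change arbitrarily from one part of the prior to another. Our contributions are the following.

- **Mixing inside a chart.** We call a Lipschitz image of a strongly log-concave law a *chart*. If the forward model is linear on a chart up to relative Lipschitz error $\delta\lesssim\log^{-3/2}$ of the problem size, the typical posterior on that chart satisfies a weak Poincaré inequality (Theorem 1). Second derivatives of the forward model play no role in this result.

- **A meaning for FI convergence.** Suppose the prior is a mixture of such charts. A law with small FI and polynomially bounded density relative to the posterior is then close to a mixture of the chart posteriors (Corollary 1). Only its weights can be wrong.

- **A sampler with the correct weights.** RPMC reveals the measurement gradually and resamples a population of PMC chains. Under the same chart condition, and with inverse-polynomial mean-square score error, it samples the posterior in TV and estimates the evidence in polynomial time (Theorem 2). We assume neither separation between charts nor a lower bound on their weights.

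All guarantees hold on average over measurements generated by the model. The polynomial exponents are large and we have not optimized them.

## 2. Background

### 2.1 Bayesian inference with a nonlinear forward model

We observe
$$y=A(x^\star)+e,\qquad x^\star\sim p,\quad e\sim\mathcal N(0,I_m),\tag{1}$$
where $A:\mathbb R^n\to\mathbb R^m$. A noise level $\beta$ is absorbed by dividing $y$ and $A$ by $\beta$. The posterior is $\pi(x|y)\propto p(x)\exp(-\frac12\|y-A(x)\|^2)$.

In deterministic inversion, convergence of the Landweber iteration is commonly proved under the *tangential cone condition* [5]. It bounds the linearization error by a fraction of the change in the data. Our structural assumption is a piecewise condition of this type, with additional slack supplied by the prior.

### 2.2 Score-based priors and stationarity

A score network $\mathcal S$ approximates $\nabla\log p$. Inserting it into the unadjusted Langevin algorithm gives the PMC-RED update of [1], which agrees with plug-and-play ULA [25]. The analysis in [1] builds on [2] and controls $\mathrm{FI}(\nu\|\pi)=\mathbb E_\nu\|\nabla\log(\nu/\pi)\|^2$. Faster FI rates are now known [3], but they share its insensitivity to the weights of separated modes.

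### 2.3 Related posterior sampling methods

Table 1 compares the settings of the closest guarantees.

**Table 1.** Polynomial-time guarantees for posterior sampling.

| Reference | Prior | Forward model | Criterion | Other requirement |
|---|---|---|---|---|
| [1] | Lipschitz score | Nonlinear | FI | Uniform score error |
| [6] | Log-concave | Linear | TV | $L^4$ score error |
| [8] | Bernoulli–Gaussian | Linear | TV | Random or incoherent design |
| [10, 11] | Gaussian | Nonlinear PDE | Wasserstein | Warm start from an initializer |
| This paper | Mixture of $K$ charts | Nearly linear on each chart | TV | $L^2$ score error, prior samples |

*Diffusion-based methods.* Bruna and Han [7] treat linear models by tilted transport. Chang et al. [9] allow nonlinear models and multimodal posteriors, with Wasserstein bounds that depend on a condition number measuring the mismatch between prior and likelihood.

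*Langevin methods.* Cold starts can fail even for unimodal nonlinear posteriors [12]. For linear problems, Xun, Gupta and Price [6] anneal by adding noise to the measurement, which keeps the iterates where the score was trained. We adopt that idea.

*Particle methods.* RPMC is a sequential Monte Carlo sampler [13]. Analyses for multimodal targets [14–16] assume mixing inside each mode, together with control of the mode weights along the annealing path. We derive the control of the weights from the Bayesian model, and the mixing from the chart condition.

*Tools.* Our use of stochastic localization [18] to obtain weak Poincaré inequalities for annealing follows [17]. Introducing a Gaussian auxiliary variable with a convex potential is an idea from [19]. Here that potential is convex only near typical points, and we compensate with a coupling in the spirit of [26]. Lemma 1 is related to iterated uses of the Poincaré inequality [20] and to polynomial approximation under Gaussian smoothing [21].

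## 3. Method: Resampled Plug-and-Play Monte Carlo

### 3.1 Annealing by revealing the measurement

Given $y$, draw an independent Brownian motion $W$ and set $z_t=ty+W_t-tW_1$ for $t\in[0,1]$. Under (1), $z_t-tA(x^\star)$ is a standard Brownian motion independent of $x^\star$. The law of $x^\star$ given $(z_s)_{s\le t}$ is therefore
$$\pi_t(x)\propto p(x)\exp\big(\langle z_t,A(x)\rangle-\tfrac t2\|A(x)\|^2\big).\tag{2}$$
This path runs from $\pi_0=p$ to $\pi_1=\pi(\cdot|y)$. As in the weighted annealing of [1], the prior dominates at first. The difference is that each $\pi_t$ is an exact posterior under the model.

### 3.2 Formulation of RPMC

Langevin steps move mass within a mode, and resampling moves it between modes.

> **Algorithm 1 (RPMC).** Input: $y$, integers $N,J,I$, step-size $\gamma$.
>
> 1. Generate $z_{t_j}$ for $t_j=j/J$. Draw $N$ independent particles from a prior sampler.
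> 2. For $j=1,\dots,J$:
>    - Give each particle the weight $g_j(x)=\exp\big(\langle z_{t_j}-z_{t_{j-1}},A(x)\rangle-\|A(x)\|^2/2J\big)$, and let $\hat g_j$ be the average weight.
>    - Draw $N$ particles with replacement, in proportion to the weights.
>    - Update each particle $I$ times, with fresh $Z\sim\mathcal N(0,I_n)$:
>    $$x\leftarrow x+\gamma\big[\mathcal S(x)+\nabla A(x)^{\mathsf T}(z_{t_j}-t_jA(x))\big]+\sqrt{2\gamma}\,Z .$$
> 3. Return the first particle and $\hat Z=\prod_j\hat g_j$.

The number $\hat Z$ estimates $Z(y)=\int e^{\langle y,A\rangle-\|A\|^2/2}\,dp$, which is the evidence up to a known factor.

## 4. Total-Variation Analysis

### 4.1 Assumptions

One constant $L$ bounds all regularity parameters, including the signal-to-noise ratio.

**Assumption 1.** The functions $\log p$ and $A$ are $C^2$. The norms of $\nabla\log p$, $\nabla^2\log p$, $A$, $\nabla A$ and $\nabla^2A$ at $x$ are at most $L(1+\|x\|^2)$. Also $\mathbb E_pe^{\|x\|/L}\le2$.

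This covers every finite mixture of nondegenerate Gaussians.

**Assumption 2.** We have $\mathbb E_p\|\mathcal S-\nabla\log p\|^2\le\varepsilon_0^2$, and the prior sampler is within $\varepsilon_0$ of $p$ in TV.

The network need not be Lipschitz or bounded. A diffusion model with $L^2$-accurate scores supplies the prior sampler [22].

We call a law *1-strongly log-concave* if its density is proportional to $e^{-\|u\|^2/2-U(u)}$ for a convex $U$ with values in $(-\infty,\infty]$.

**Assumption 3 (charts).** The prior is a mixture $p=\sum_{k=0}^K\lambda_kp_k$, where $p_0$ is arbitrary. For $k\ge1$, $p_k$ is the law of $G_k(u)$ with $u\sim\mu_k$, and:

(a) $\mu_k$ is 1-strongly log-concave on $\mathbb R^d$, with support in the ball $\{\|u\|\le L\}$;

(b) on this support, $G_k$ is $L$-Lipschitz and $\|G_k\|\le L$;

(c) there is a matrix $H_k$ with $\|H_k\|\le L$ such that, for all $u,u'$ in the support,
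$$\|A(G_k(u))-A(G_k(u'))-H_k(u-u')\|^2\le\delta^2\big(\|H_k(u-u')\|^2+\|u-u'\|^2\big).\tag{A3}$$

The charts may overlap. The matrices $H_k$ may be singular and unrelated to one another. A latent law with unbounded support is handled by restricting it to a ball and moving its tail into $p_0$. Algorithm 1 never uses this decomposition.

### 4.2 Mixing inside a chart

Let $\pi_{t,k}$ be (2) with $p$ replaced by $p_k$.

**Theorem 1.** There is an absolute constant $C$, and for each $a\ge1$ there are $c_a,\Lambda_a>0$, with the following property. Let Assumptions 1 and 3 hold, let $\Lambda\ge\max\{\Lambda_a,n,m,d,L\}$, and suppose $\delta\le c_a\log^{-3/2}\Lambda$. For each $t\in[0,1]$ and $k\ge1$ there is a function $\zeta_{t,k}\ge0$ such that
$$\operatorname{Var}_{\pi_{t,k}}(f)\le\Lambda^C\,\mathbb E_{\pi_{t,k}}\|\nabla f\|^2+\zeta_{t,k}(z_t)\tag{T1}$$
for all $C^1$ functions $f:\mathbb R^n\to[0,1]$, and $\mathbb E\,\zeta_{t,k}(z_t)\le\Lambda^{-a}$ when $x^\star\sim p_k$.

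*Proof.* See Supplement I.B.

Thus typical measurements do not break a chart into metastable pieces of appreciable mass. This identifies what FI convergence leaves undetermined.

**Corollary 1.** In the setting of Theorem 1, let $\nu_y$ have a $C^1$ density bounded by $B$ relative to $\pi(\cdot|y)$. Then some mixture $\tilde\nu_y$ of $\pi_{1,0},\dots,\pi_{1,K}$ satisfies
$$\mathbb E\,\mathrm{TV}(\nu_y,\tilde\nu_y)\le\big(B\Lambda^C\,\mathbb E\,\mathrm{FI}(\nu_y\|\pi(\cdot|y))+B^2\Lambda^{-a}\big)^{1/2}+B\lambda_0 .$$

*Proof.* Let $f=B^{-1}d\nu_y/d\pi$, so that $\mathbb E_\pi\|\nabla f\|^2\le\mathrm{FI}/B$. Define $\tilde\nu_y$ by replacing $f$, on each component of the posterior, with its mean on that component. Bound the change by (T1) and Cauchy–Schwarz for $k\ge1$, and by the posterior mass of the component for $k=0$. ∎

### 4.3 Convergence of RPMC

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds. Let Assumptions 1–3 hold, let $\varepsilon\in(0,1)$, and put $\Lambda=\max\{2,n,m,d,L,1/\varepsilon\}$. Suppose that
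$$\delta\le\frac{c}{\log^{3/2}(K\Lambda)},\qquad\lambda_0\le\Lambda^{-C},\qquad\varepsilon_0\le(K\Lambda)^{-C}.$$
Then there are $N,J,I\le(K\Lambda)^C$ and $\gamma>0$, depending only on $K$ and $\Lambda$, for which the law $\nu_y$ of the output of RPMC satisfies
$$\mathbb E_y\,\mathrm{TV}\big(\nu_y,\pi(\cdot|y)\big)\le\varepsilon .\tag{T2}$$
Moreover, $\mathbb P\big(|\hat Z/Z(y)-1|>\varepsilon\big)\le\varepsilon$.

*Proof.* See Supplement I.C.

In particular, on average over $y$, the probability assigned to any mode or credible set is correct to within $\varepsilon$. The theorem concerns Algorithm 1. It makes no claim about annealed PMC without resampling.

## 5. Examples and Limits

In each example $\delta$ is as in Theorem 2, and the remaining parameters are polynomially bounded.

**Linear physics with a rough correction.** Let $p$ be any mixture of $K$ Gaussians, and let $A(x)=(Hx+R(x))/\beta$ with $\|R(x)-R(x')\|\le\delta\|H(x-x')\|$. Then (A3) holds for every $\beta$.

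For instance, take $H=I$ and $R(x)=\delta\sin(\omega x)/\omega$ entrywise. At the true image, the Hessian of the negative log-likelihood is diagonal, with entries
$$(1+\delta\cos\omega x_i^\star)^2/\beta^2+e_i\,\delta\omega\sin(\omega x_i^\star)/\beta .$$
For large polynomial $\omega$, about half of these are very negative. Theorem 2 still applies.

**Sign ambiguity.** Let $A(x)=\phi(Ux)/\beta$ entrywise, where $\phi$ is $C^2$ and $\phi(s)=|s|+\psi(s)$ for $|s|\ge1$, with $\psi$ even and $\delta$-Lipschitz. Suppose each Gaussian component of the prior keeps every $(Ux)_i$ on one side of $[-1,1]$, except with total probability $\Lambda^{-C}/2$. Restricting the component to that polyhedron and to a large ball gives a chart. No single linear map approximates $A$. If the prior contains a component and its mirror image, the corresponding posteriors are bimodal, and RPMC weights both modes correctly.

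**Limits.** Polynomial dependence on $K$ is unavoidable. Suppose $A$ is constant on each of $K$ distant components and assigns them well-separated values in an unknown order. Sampling then amounts to searching for the component that matches $y$.

Some bound on $\delta$ also appears necessary. For a standard Gaussian prior and $A(x)=\lambda x^{\otimes3}/n$, cut off outside the ball of radius $2\sqrt n$, condition (A3) holds with $H=0$ and $\delta=12\lambda$. For large constant $\lambda$ this is tensor PCA in a regime that is conjectured, but not proved, to be hard [24]. We do not know whether a small constant $\delta$ suffices.

## 6. Conclusion

Adding measurement annealing and resampling to PMC yields a polynomial-time TV guarantee when the prior consists of polynomially many charts on which the forward model is nearly linear. The guarantee includes the mode weights and needs only mean-square score accuracy. Removing the logarithmic factor in $\delta$, and treating measurements that do not follow the prior, remain open.

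---

# Supplementary Material

## I. Technical Proofs

Section I.A shows that a weak nonlinear observation rarely inflates a covariance matrix. Section I.B uses this to prove Theorem 1 at any signal-to-noise ratio. Section I.C analyzes the particle system.

**Notations.** We write $\nu(f)=\int f\,d\nu$. The symbol $\mathrm{poly}$ denotes a quantity bounded by $\Lambda^{O(1)}$ with an absolute exponent. We use four standard facts.

- **(F1)** A 1-strongly log-concave law satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ for Lipschitz $f$. Reweighting a law by $e^\psi$, where $\psi$ has oscillation at most 1, multiplies its Poincaré constant by at most $e$ [23].
- **(F2)** Let $\pi$ be a probability density with $\log\pi\in C^2$. The diffusion $dX=\nabla\log\pi(X)dt+\sqrt2\,dW$ has a $\pi$-reversible Markov semigroup $P_T$. For $0\le h\le1$, the function $P_Th$ is $C^1$ and $\pi(\|\nabla P_Th\|^2)\le1/T$. In stationarity, $\mathbb E(f(X_0)-f(X_T))^2\le2T\pi(\|\nabla f\|^2)$. Both bounds follow from the spectral theorem [23].
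- **(F3)** If $v$ and $f(v)$ are bounded and $Y_t=tv+W_t$, then $\frac d{dt}\mathbb E\operatorname{Var}(f|Y_t)=-\mathbb E\|\operatorname{Cov}(f,v|Y_t)\|^2$ [18].
- **(F4)** Consider the diffusion in (F2) and an Euler scheme with drift $\hat b$ and step $\gamma$, started at the same point. At a grid time $T$, the KL divergence of the first law from the second is at most $\frac14\mathbb E\int_0^T\|\nabla\log\pi(X_s)-\hat b(X_{\gamma\lfloor s/\gamma\rfloor})\|^2ds$. This is Girsanov's theorem with the localization argument of [22].

### I.A Lemmas

In this section $u\sim\mu$, where $\mu$ is 1-strongly log-concave. We observe $z=\Phi(u)+b$, where $b$ is an independent standard Gaussian and $\Phi$ is bounded and $\sqrt\kappa$-Lipschitz. The norm $\|\cdot\|_2$ is that of $L^2(u,b)$.

A function has *degree at most $\ell$* if it is a polynomial of degree at most $\ell$ in $b$ whose coefficients are bounded Lipschitz functions of $u$. Polynomials in $z$ of degree at most $\ell$ are examples. Let $Q_\ell$ be the orthogonal projection onto these polynomials in $z$. Finally, let
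$$\mathcal D=\nabla_u-\nabla\Phi(u)^{\mathsf T}\nabla_b ,$$
which differentiates in $u$ with $z$ held fixed.

**Lemma 1.** Suppose $\kappa(\ell_*+1)\le1/16$, and let $F$ have degree at most $\ell\le\ell_*$.

(a) $\|F-Q_\ell F\|_2\le2\|\mathcal DF\|_2$.

(b) If $\ell+q\le\ell_*$, then $\|(I-Q_{\ell+q})\mathbb E[F|z]\|_2\le2^{-q}\|F\|_2$.

*Proof.* (a) On polynomials of degree at most $\ell$, the linear map $P\mapsto\int P(\Phi(u)+\cdot)\,d\mu(u)$ preserves the leading homogeneous part, so it is bijective. Hence some such $P$ makes $U=F-P(z)$ have zero $\mu$-mean for every $b$.

We have $\mathcal DU=\mathcal DF$, and the Hermite expansion in $b$ gives $\|\nabla_bU\|_2\le\sqrt\ell\,\|U\|_2$. Applying (F1) for each $b$,
$$\|U\|_2\le\|\nabla_uU\|_2\le\|\mathcal DF\|_2+\sqrt{\kappa\ell}\,\|U\|_2 .$$
Since $\sqrt{\kappa\ell}\le1/2$, this proves (a).

(b) Let $\varphi(z)=(I-Q_{\ell+q})\mathbb E[F|z]$, a function of polynomial growth. Expand it as $\sum_\alpha\varphi_\alpha(\Phi(u))h_\alpha(b)$ in orthonormal Hermite polynomials, where $\varphi_\alpha(\xi)=\mathbb E[\varphi(\xi+b)h_\alpha(b)]$. Let $\Pi_i$ keep the terms with $|\alpha|\le i$.

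Differentiating the Gaussian kernel gives $\partial_j\varphi_\alpha=\sqrt{\alpha_j+1}\,\varphi_{\alpha+e_j}$. Also $\partial_jh_{\alpha+e_j}=\sqrt{\alpha_j+1}\,h_\alpha$. Therefore
$$\mathcal D\,\Pi_i\varphi=\nabla\Phi^{\mathsf T}\nabla_b(\Pi_{i+1}-\Pi_i)\varphi .$$
Let $i\le\ell+q$. Every polynomial $P(z)$ of degree at most $i$ satisfies $\langle\Pi_i\varphi,P\rangle=\langle\varphi,P\rangle=0$, so $Q_i\Pi_i\varphi=0$. Part (a) gives
$$\|\Pi_i\varphi\|_2\le2\sqrt{\kappa(i+1)}\,\|\Pi_{i+1}\varphi\|_2\le\tfrac12\|\Pi_{i+1}\varphi\|_2 .$$
Iterating, $\|\Pi_\ell\varphi\|_2\le2^{-q}\|\varphi\|_2$. Finally,
$$\|\varphi\|_2^2=\langle\varphi,F\rangle=\langle\Pi_\ell\varphi,F\rangle\le2^{-q}\|\varphi\|_2\|F\|_2 .\qquad∎$$

The second lemma controls the posterior variance in all directions at once, including directions that depend on $z$.

**Lemma 2.** Let $B$ be a 1-Lipschitz function of $u$ with values in $\mathbb R^r$ and $\|B\|\le b_0$, where $b_0\ge2$. There is an absolute $c_0>0$ such that, for every integer $s\ge1$ with $\kappa\le c_0/(s^2\log b_0)$,
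$$\mathbb P\big(\|\operatorname{Cov}(B|z)\|_{\rm op}>8\big)\le4r\,4^{-s}.$$

*Proof.* Write $\Sigma=\operatorname{Cov}(B|z)$, so that $\|\Sigma\|_{\rm op}\le b_0^2$. Put $q=\lceil\log_2(3sb_0^{2s})\rceil$ and $\ell_*=2qs$. For small $c_0$, Lemma 1 applies. Let $v(z)$ be an $\mathbb R^r$-valued polynomial of degree at most $\ell\le\ell_*$. Projections act coordinatewise.

*Step 1: $\Sigma$ is bounded on polynomials.* The function $F=\langle B,v\rangle$ satisfies $\mathcal DF=\nabla B^{\mathsf T}v$. By Lemma 1(a),
$$\mathbb E\langle v,\Sigma v\rangle=\mathbb E\operatorname{Var}(F|z)\le\|F-Q_\ell F\|_2^2\le4\|v\|_2^2 .$$
The operator $Q_\ell\Sigma Q_\ell$ is positive semidefinite, so its norm is at most 4.

*Step 2: $\Sigma$ nearly preserves low degree.* Suppose $\ell+2q\le\ell_*$. Let $h=\mathbb E[F|z]$ and $h'=Q_{\ell+q}h$. Lemma 1(b) gives $\|h-h'\|_2\le2^{-q}b_0\|v\|_2$. Now write
$$\Sigma v=\mathbb E[B(F-h')|z]+(h'-h)\,\mathbb E[B|z].$$
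The function $B(F-h')$ has degree at most $\ell+q$ and norm at most $2b_0^2\|v\|_2$. A second use of Lemma 1(b) yields
$$\|(I-Q_{\ell+2q})\Sigma v\|_2\le3b_0^2\,2^{-q}\|v\|_2 .$$

*Step 3: Power iteration.* Let $v_0$ be a coordinate vector and set $v_{i+1}=Q_{2q(i+1)}\Sigma v_i$. Step 1 gives $\|v_i\|_2\le4^i$. By Step 2 and $4\le b_0^2$,
$$\|\Sigma^sv_0-v_s\|_2\le\sum_{i<s}b_0^{2(s-1-i)}\|\Sigma v_i-v_{i+1}\|_2\le3sb_0^{2s}2^{-q}\le1 .$$
Summing over the choices of $v_0$ gives $\mathbb E\operatorname{tr}\Sigma^{2s}\le4r\,16^s$. Markov's inequality completes the proof. ∎

### I.B Proof of Theorem 1

Fix the chart and drop the index $k$. Put $R(u)=A(G(u))-Hu$, which is bounded by $\mathrm{poly}$. The case $t=0$ is (F1). For $t>0$, the observation $z_t/\sqrt t$ has unit noise and forward map $\sqrt t(Hu+R(u))$, which again satisfies (A3). So we may take $t=1$ and $z=Hu+R(u)+e$.

Composition with $G$ increases gradients by a factor of at most $L$. It therefore suffices to treat Lipschitz functions $f(u)$ with values in $[0,1]$.

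Let $a'=a+C_1$ for a large absolute constant $C_1$, and take $\Lambda_a$ so large that $e^{-\Lambda}\le\Lambda^{-a'}$. An event is *rare* if its probability is at most $\mathrm{poly}\cdot\Lambda^{-a'}$. We write $\mathrm{neg}$ for a nonnegative function of $z$ that does not depend on $f$ and has mean at most $\mathrm{poly}\cdot\Lambda^{-a'}$. With $\mathbb E_z=\mathbb E[\cdot|z]$, our goal is
$$\operatorname{Var}(f|z)\le\mathrm{poly}\cdot\mathbb E_z\|\nabla f\|^2+\mathrm{neg}.\tag{3}$$

**Step 1: Splitting the noise.** Let $\tau^2=1/64$ and $\bar\tau^2=63/64$. For $\theta\in[0,1]$, define *model $\theta$* by
$$w=\theta Hu+\bar\tau e_1,\qquad z=w+\theta R(u)+\tau e_2,\tag{4}$$
with independent standard Gaussians $e_1,e_2$. Model 1 reproduces the law of $(u,z)$.

Define the Euclidean norm $\|v\|_\theta^2=\|v\|^2+\theta^2\|Hv\|^2$. Given $w$, the law of $u$ is 1-strongly log-concave for this norm. The variable $(z-w)/\tau$ is a unit-noise observation of $\theta R/\tau$, which is $8\delta$-Lipschitz for the same norm by (A3). So once $w$ is known, the rest of the data is a weak observation, whatever the size of $H$.

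We apply Lemma 2 conditionally on $w$, with $\kappa=64\delta^2$, $b_0=\mathrm{poly}$ and $s=\lceil a'\log\Lambda\rceil$. Its hypothesis holds if $c_a$ is small. We obtain:

> **(C)** If $B$ is 1-Lipschitz for $\|\cdot\|_\theta$, is bounded by $\mathrm{poly}$, and has at most $\Lambda$ coordinates, then $\{\|\operatorname{Cov}(B|w,z)\|_{\rm op}>8\}$ is rare in model $\theta$.

**Step 2: Mixing when $w$ is known.** Work in model 1. Let $v=(I+H^{\mathsf T}H)^{1/2}u$ and $Y_t=tv+W_t$ for $0\le t\le t_*=\mathrm{poly}$, with a new Brownian motion $W$.

Given $(w,Y_t)$, the vector $\sqrt{1+t}\,v$ is 1-strongly log-concave, and $R/\tau$ is an $8\delta$-Lipschitz function of it. As in (C), the event
$$\mathcal B_t=\{\|\operatorname{Cov}(v|w,z,Y_t)\|_{\rm op}>8/(1+t)\}$$
is rare. Put $\sigma(t)=\mathbb E_z\operatorname{Var}(f|w,z,Y_t)$. By (F3) and the inequality $\|\operatorname{Cov}(f,v)\|^2\le\|\operatorname{Cov}(v)\|_{\rm op}\operatorname{Var}f$,
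$$\sigma'(t)\ge-\frac{8}{1+t}\sigma(t)-\mathrm{poly}\cdot\mathbb P(\mathcal B_t|z).$$
Integrating gives $\sigma(0)\le(1+t_*)^8\sigma(t_*)+\mathrm{neg}$.

Outside a rare event, $\|z-w\|\le\mathrm{poly}$ and $v$ lies in the ball of radius $\Lambda/\sqrt{t_*}$ around $Y_{t_*}/t_*$. Choose $t_*$ so large that $\|z-w-R(u)\|^2/2\tau^2$ then oscillates by at most 1 on the part of the support inside this ball.

The law of $u$ given $(w,z,Y_{t_*})$, restricted to that convex set, is a bounded reweighting of a 1-strongly log-concave law. By (F1) its Poincaré constant is at most $e$. Since $0\le f\le1$, it follows that $\sigma(t_*)\le e\,\mathbb E_z\|\nabla f\|^2+\mathrm{neg}$. Hence
$$\mathbb E_z\operatorname{Var}(f|w,z)\le\mathrm{poly}\cdot\mathbb E_z\|\nabla f\|^2+\mathrm{neg}.\tag{5}$$

**Step 3: Convexity in $w$ near typical points.** In model $\theta$, the density of $w$ given $z$ is proportional to $e^{-V_\theta(w,z)}$, where
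$$V_\theta(w,z)=-\log\int\exp\Big(-\frac{\|w-\theta Hu\|^2}{2\bar\tau^2}-\frac{\|z-w-\theta R(u)\|^2}{2\tau^2}\Big)d\mu(u).$$
With $B_\theta=\theta(Hu/\bar\tau^2-R(u)/\tau^2)$, differentiation gives
$$\nabla_wV_\theta=(\bar\tau^{-2}+64)w-64z-\mathbb E[B_\theta|w,z],$$
$$\nabla_w^2V_\theta=(\bar\tau^{-2}+64)I-\operatorname{Cov}(B_\theta|w,z).$$
For $\delta\le1/128$, the map $B_\theta$ is 2-Lipschitz for $\|\cdot\|_\theta$.

Fix a large $D=\mathrm{poly}$. Call $(\theta,w,z)$ *good* if $\|w\|,\|z\|\le D$ and $\operatorname{Cov}(B_\theta|w,z)\preceq32I$. By (C), it is rare for a draw from model $\theta$ not to be good.

On $\{\|w\|,\|z\|\le D+1\}$, the exponent in $V_\theta$ and the map $B_\theta$ are $\mathrm{poly}$-Lipschitz in $(\theta,w,z)$, uniformly in $u$. This has two consequences.

First, on that set $\nabla_wV_\theta$ is bounded by $\mathrm{poly}$ and is $\mathrm{poly}$-Lipschitz in $(\theta,w,z)$.

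Second, there is $r=1/\mathrm{poly}\le1/2$ such that moving each of $\theta,w,z$ by at most $2r$ from a good point multiplies the conditional density of $u$ by at most $3/2$ and changes $B_\theta$ by at most $0.1$. After such a move, the covariance has norm at most $\frac32(\sqrt{32}+0.1)^2<64$. Thus
$$\nabla_w^2V\succeq I\quad\text{whenever each of }\theta,w,z\text{ is within }2r\text{ of a good point.}\tag{6}$$

**Step 4: A coupling that forgets $w$.** Local convexity alone would allow several separate wells. We exclude them by following the model from $\theta=0$ to $\theta=1$.

Draw $(u,w,z)$ from model 1. Take fresh standard Gaussians $e_1',e_2'$ and put $\xi=\bar\tau e_1'+\tau e_2'$. For angles $\phi_j=j\pi/(2J')$, $0\le j\le J'$, set
$$\theta_j=\sin\phi_j,\qquad w_j=\theta_jw+\bar\tau e_1'\cos\phi_j,\qquad z_j=\theta_jz+\xi\cos\phi_j .$$
Then $(u,w_j,z_j)$ follows model $\theta_j$. Write $V_j=V_{\theta_j}(\cdot,z_j)$.

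Choose $J'=\mathrm{poly}$ large. Outside a rare event, consecutive values of $\theta_j$, $w_j$ and $z_j$ differ by at most $r$, and $\|\nabla V_{j+1}-\nabla V_j\|\le r$ on the ball of radius $D+1$.

A *$j$-flow* driven by a Brownian path $\omega$ is a solution of $dX=-\nabla V_j(X)dt+\sqrt2\,d\omega$ on $[0,\Lambda]$. It is defined from every starting point, because $\nabla V_j$ is globally Lipschitz.

Divide $[0,\Lambda]$ into $I'=\mathrm{poly}$ equal intervals. Call a $j$-flow *regular* if $(\theta_j,X_t,z_j)$ is good at every grid time, and $X$ stays within $r$ of its last grid value.

Suppose the starting point and $z_j$ have the joint law of $(w_j,z_j)$, and $\omega$ is independent of them. The flow is then stationary, so it is rare for any grid point not to be good. The drift is bounded by $\mathrm{poly}$ near good points. For large $I'$, Gaussian tail bounds therefore show that it is rare for the flow not to be regular.

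*Claim.* Let $X$ be a regular $j$-flow. Take two $(j+1)$-flows with the same driving path, both started within $r$ of $X_0$. Their distance contracts by a factor $e^{-\Lambda}$ over $[0,\Lambda]$.

To see this, note that (6) makes $V_{j+1}$ 1-strongly convex on the ball of radius $2r$ around $X_t$. While a $(j+1)$-flow $X'$ stays in that ball,
$$\tfrac d{dt}\|X'_t-X_t\|\le-\|X'_t-X_t\|+r .$$
So both flows remain within $r$ of $X_t$. They stay in a common ball on which $V_{j+1}$ is 1-strongly convex, which proves the claim.

Now take independent Brownian paths $\omega_0,\dots,\omega_{J'}$. Let $\Psi_j$ map a starting point to the endpoint of the $j$-flow driven by $\omega_j$. Define
$$S_j=\Psi_j(w_j),\qquad U_0=\Psi_0(0),\qquad U_{j+1}=\Psi_{j+1}(U_j).$$
We show by induction that, outside a rare event,
$$\|S_j-U_j\|\le(D+I'+2)e^{-\Lambda}\le r\quad\text{for all }j.\tag{7}$$
For $j=0$ this holds because $V_0$ is a 1-strongly convex quadratic.

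For the inductive step, let $x_0=w_j,x_1,\dots,x_{I'}=S_j$ be the grid values of the $j$-flow driven by $\omega_j$. Each pair $(x_i,z_j)$ has the law of $(w_j,z_j)$ and is independent of $\omega_{j+1}$. So, outside a rare event, this flow is regular, and so is the $j$-flow from each $x_i$ driven by $\omega_{j+1}$.

Consider the sequence $w_{j+1},x_0,\dots,x_{I'},U_j$. Each consecutive pair consists of some $x_i$ and a point within $r$ of it. Applying the claim to every pair gives
$$\|S_{j+1}-U_{j+1}\|\le(I'+2)\,r\,e^{-\Lambda}.$$
A union bound over $j$ proves (7).

**Step 5: Conclusion.** Let $\bar f(w)=\mathbb E[f|w,z]$ in model 1. Then $\nabla\bar f=\operatorname{Cov}(f,B_1|w,z)$, so
$$\|\nabla\bar f\|^2\le\mathrm{poly}\cdot\operatorname{Var}(f|w,z)\le\mathrm{poly}.$$
The point $U=U_{J'}$ is a function of $z$, $\xi$ and the driving paths. It is therefore independent of $w$ given $z$. The point $S=S_{J'}$ is the endpoint of a stationary flow started at $w$. By (F2) and (7),
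$$\begin{aligned}\operatorname{Var}(\bar f|z)&\le\mathbb E_z(\bar f(w)-\bar f(U))^2\\&\le2\,\mathbb E_z(\bar f(w)-\bar f(S))^2+2\,\mathbb E_z\min\{1,\mathrm{poly}\cdot\|S-U\|^2\}\\&\le\mathrm{poly}\cdot\mathbb E_z\operatorname{Var}(f|w,z)+\mathrm{neg}.\end{aligned}$$
Since $\operatorname{Var}(f|z)=\mathbb E_z\operatorname{Var}(f|w,z)+\operatorname{Var}(\bar f|z)$, inequality (5) gives (3). No exponent in $\mathrm{poly}$ depends on $a'$, so a large $C_1$ makes the mean of $\mathrm{neg}$ at most $\Lambda^{-a}$. ∎

### I.C Proof of Theorem 2

Replacing $\Lambda$ by a fixed power only changes $c$ and $C$, so we may assume that $\Lambda$ is large. Take $J=\lceil\Lambda^{10}\rceil$ and $T=I\gamma$.

We index by stage, writing $\pi_j$ and $\pi_{j,k}$ for the posteriors at time $t_j$. Let $\mathcal F_j$ be generated by the data $z_{t_0},\dots,z_{t_j}$. Let $P_j$ be the time-$T$ Langevin kernel of $\pi_j$, and put
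$$\bar g_j=\frac{g_j}{\pi_{j-1}(g_j)}=\frac{d\pi_j}{d\pi_{j-1}},\qquad r_k=\lambda_k\frac{dp_k}{dp}.$$
The functions $r_k$ do not depend on the data. They sum to one and satisfy $r_k\pi_j=\pi_j(r_k)\pi_{j,k}$.

We first study the *ideal* algorithm, which starts from exact prior samples and moves particles with $P_j$.

**Step 1: Reduction to a backward chain.** Condition on the data. Let $\eta_j$ be the empirical measure after stage $j$. Given the previous stage, the particles are i.i.d. from a law $\bar\eta_j$, with $\bar\eta_0=p$. Put $\Gamma_0=1$ and $\Gamma_j=\Gamma_{j-1}\eta_{j-1}(\bar g_j)$, so that $\Gamma_J=\hat Z/Z(y)$. By construction,
$$\Gamma_j\bar\eta_j(\varphi)=\Gamma_{j-1}\eta_{j-1}(\bar g_jP_j\varphi).$$
Induction gives the usual unbiasedness identity
$$\mathbb E[\Gamma_j\eta_j(\varphi)]=\mathbb E[\Gamma_j\bar\eta_j(\varphi)]=\pi_j(\varphi).\tag{8}$$

Fix $j$. Define $\psi_j=1$ and $\psi_{i-1}=\bar g_iP_i\psi_i$. Telescoping gives
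$$\Gamma_j-1=\sum_{i<j}\Gamma_i(\eta_i-\bar\eta_i)(\psi_i).$$
For $M\ge1$, split $\psi_i=\min\{\psi_i,M\}+(\psi_i-M)_+$ and set $\Delta_i=\pi_i((\psi_i-M)_+)$. We bound the first part by its conditional variance and the second by (8). Averaging over the data as well,
$$\mathbb E|\Gamma_j-1|\le\sum_{i<j}\Big(\frac M{\sqrt N}+2\,\mathbb E\Delta_i\Big).\tag{9}$$

Let $\rho_i=\psi_i\pi_i$. Reversibility gives $\rho_j=\pi_j$ and $\rho_{i-1}=\rho_iP_i$. So each $\rho_i$ is a probability measure, and $\Delta_i$ is the mass of $(\rho_i-M\pi_i)_+$.

**Step 2: Light charts carry little backward mass.** For each $x$, the number $\bar g_l(x)$ is the density of the $l$th data increment given $x^\star=x$, divided by its predictive density. Hence $\mathbb E[\bar g_l(x)|\mathcal F_{l-1}]=1$.

Each operator $\bar g_lP_l$ is $\mathcal F_l$-measurable, and $P_l1=1$. Conditioning successively on $\mathcal F_{j-1},\dots,\mathcal F_i$ therefore gives $\mathbb E[\psi_i(x)|\mathcal F_i]=1$. Equivalently, $\mathbb E[\rho_i|\mathcal F_i]=\pi_i$.

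Call a chart $k\ge1$ *light at stage $i$* if $\pi_i(r_k)<4/M$. This is an $\mathcal F_i$-measurable event, so
$$\mathbb E\Big[\rho_i(r_0)+\sum_{k\text{ light at }i}\rho_i(r_k)\Big]\le\lambda_0+\frac{4K}M .\tag{10}$$

**Step 3: Errors accumulate additively.** Let $h=\min\{\psi_i/M,1\}$ and $f=P_ih$. Then $\rho_{i-1}$ is the sum of a positive measure of mass $\Delta_i$ and
$$Mf\pi_i=\sum_{k=0}^KMfr_k\pi_i .$$
The $k$th term has mass $c_k\le\rho_{i-1}(r_k)\le1$.

For $k\ge1$, replace this term by $c_k\pi_{i,k}$. Apply Theorem 1 with $K\Lambda$ in place of $\Lambda$, together with (F2) and Cauchy–Schwarz. The total change in $L^1$ is at most $M\chi_i$, where
$$\chi_i^2=\frac{(K\Lambda)^{O(1)}}T+\sum_{k\ge1}\pi_i(r_k)\,\zeta_{t_i,k}(z_{t_i}).$$
Here $f$ depends on later data, which is allowed because (T1) holds for all $f$ simultaneously. Since $\pi_i(r_k)$ is the posterior probability of chart $k$,
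$$\mathbb E\chi_i\le\chi:=\big((K\Lambda)^{O(1)}/T+(K\Lambda)^{-a}\big)^{1/2}.$$

On every chart, $\|A\|\le2\Lambda^3$. Except with probability $\lambda_0+e^{-\Lambda}$, the $i$th data increment has norm at most $2\Lambda^3/J+\Lambda/\sqrt J$. In that case $\frac12\le g_i\le2$ on all charts, and so $\pi_{i,k}\le4\pi_{i-1,k}$.

For a chart that is not light at stage $i-1$, this gives
$$c_k\pi_{i,k}\le4\pi_{i-1,k}\le Mr_k\pi_{i-1}.$$
These terms sum to at most $M\pi_{i-1}$, so they contribute no excess mass. The terms for light charts and for $k=0$ are bounded by (10). We conclude that
$$\mathbb E\Delta_{i-1}\le\mathbb E\Delta_i+M\chi+\frac{4K}M+2\lambda_0+e^{-\Lambda}.$$
Since $\Delta_j=0$, inequality (9) becomes
$$\mathbb E|\Gamma_j-1|\le\frac{JM}{\sqrt N}+2J^2\Big(M\chi+\frac{4K}M+2\lambda_0+e^{-\Lambda}\Big).$$

Choose $M=400KJ^3\Lambda^2$. Then choose the absolute constant $a$ large, and take $N$ and $T$ to be large fixed powers of $K\Lambda$. The hypotheses on $\delta$ and $\lambda_0$ now give
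$$\mathbb E|\Gamma_j-1|\le\frac1{10J\Lambda^2}\le\frac{\varepsilon^2}{10J}\quad\text{for all }j\le J.\tag{11}$$

The particles are exchangeable. Given the data, (8) shows that for $0\le\varphi\le1$ the ideal output has bias
$$|\mathbb E\eta_J(\varphi)-\pi_J(\varphi)|=|\mathbb E(1-\Gamma_J)\eta_J(\varphi)|\le\mathbb E|\Gamma_J-1| .$$
So the ideal algorithm has mean TV error at most $\varepsilon/10$. By Markov's inequality, it also satisfies $\mathbb P(|\Gamma_J-1|>\varepsilon)\le\varepsilon/10$.

**Step 4: Score and discretization errors.** Let $\hat P_j$ be the kernel of $I$ updates in Algorithm 1, and let $d_j(x)=\mathrm{TV}(P_j(x,\cdot),\hat P_j(x,\cdot))$.

Run the exact diffusion from $X_0\sim\pi_j$. At every time $s$, the pair $(X_s,z_{t_j})$ has the law of $(x^\star,z_{t_j})$. In particular $X_s\sim p$ after averaging over the data, so the mean-square score error is at most $\varepsilon_0^2$.

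By Assumption 1, $\nabla\log\pi_j$ and its Jacobian are bounded by $\mathrm{poly}\cdot(1+\|x\|+\|z_{t_j}\|)^4$. Moments of $X_s$ and $z_{t_j}$ of any fixed order are $\mathrm{poly}$. For $|s-s'|\le\gamma\le1$ this gives $\mathbb E\|X_s-X_{s'}\|^4\le\mathrm{poly}\cdot\gamma^2$. By Cauchy–Schwarz,
$$\mathbb E\|\nabla\log\pi_j(X_s)-\nabla\log\pi_j(X_{s'})\|^2\le\mathrm{poly}\cdot\gamma .$$
Then (F4) and Pinsker's inequality give
$$\mathbb E\,\pi_j(d_j)\le\varepsilon_1:=\sqrt{T(\varepsilon_0^2+\mathrm{poly}\cdot\gamma)}.$$

Let $\tilde x$ be an ideal particle just after resampling at stage $j$. Given the data, (8) implies
$$\mathbb E[\Gamma_jd_j(\tilde x)]=\mathbb E[\Gamma_{j-1}\eta_{j-1}(\bar g_jd_j)]=\pi_j(d_j).$$
Couple the real and ideal algorithms so that they agree for as long as possible. The probability that they first separate at stage $j$ is at most $\mathbb P(\Gamma_j<\frac12)+2N\varepsilon_1$. By (11), the probability that they ever separate is at most
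$$N\varepsilon_0+\varepsilon^2/5+2JN\varepsilon_1 .$$

Finally, take $I$ to be a large fixed power of $K\Lambda$, set $\gamma=T/I$, and take $C$ large. The last display is then at most $\varepsilon/2$. Adding it to the two bounds for the ideal algorithm proves both assertions of Theorem 2. ∎
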